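\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{{\sf E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter
\title{On the threshold for rapid mixing in pairwise Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The threshold for rapid mixing}
\institute{}
\maketitle

\begin{abstract}
We study the Glauber dynamics of a pairwise Markov random field with an arbitrary interaction matrix $\V$, at inverse temperature $\beta$, on graphs with $n$ vertices and large maximum degree $\Delta$. Let $b_*(\V)$ be the coupling at which a mean-field free energy can first have a second local minimum. For $\beta\Delta\le b<b_*(\V)$ we prove that the relaxation time is $O(n)$, provided that $\Delta\ge C\ln n$, or $\V$ has equal row sums, or the graph is regular. Above $b_*(\V)$, mixing takes exponential time on some graphs with arbitrarily weak external fields. The threshold can lie strictly beyond the uniqueness threshold of the regular tree. We also compute it for the quadratic model of ordinal attributes.
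\end{abstract}

\section{Introduction}

A pairwise Markov random field gives each vertex of a graph one of $m$ values and charges each edge an energy read from a symmetric matrix $\V$. The Ising, Potts and Solid-on-Solid models are of this kind, and so are many priors in image analysis. Avrachenkov, Iskhakov and Mironov \cite{AIM} use such fields to generate attributes on social networks. There the matrix is chosen to fit the data, so a guarantee for every $\V$ is needed. Their main theorem gives mixing time $O(n\ln n)$ for the Glauber dynamics when
$$\beta<\frac1{4K}\ln\Big(1+\frac1{\Delta m}\Big),$$
where, in its refined form, $K=(\max\V-\min\V)/2$. This requires $\beta\Delta<1/(4Km)$. Dobrushin's condition already covers $\beta\Delta<1/K$. Our question is what the true constant is for a given matrix.

Sharp answers are known for particular matrices. The uniqueness threshold of the tree is the answer for the Ising model \cite{MS} and for antiferromagnetic two-spin systems \cite{ALO,CLV}. It is asymptotically the answer for colourings and the antiferromagnetic Potts model \cite{Boban}. For general matrices the main tool is spectral independence \cite{BCC}. The closest general result that we know is due to Chen and Liu \cite{CL}. It gives relaxation time $O(n)$ on graphs of large degree and girth at least five, under a contraction condition for all pinnings. Conditions on all pinnings can fail well inside the region of rapid mixing. Blanca, Gheissari, Park and Zhang \cite{BGPZ} show this for the ferromagnetic Potts model, and overcome it on random regular graphs and lattices. Moreover, uniqueness on the tree does not in general imply uniqueness on other graphs \cite{Sly}. Criteria in terms of the free energy are known for mean-field systems \cite{Cuff,BBD}.

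In the present work we define a constant $b_*(\V)\ge1/K$ through the local minima of finite-dimensional free energies, and prove that it separates fast from slow mixing. We assume nothing about girth, pinnings, monotonicity or decay of correlations on trees, and the free energy may have saddle points. As a consequence we obtain a model that mixes rapidly on \emph{every} graph of maximum degree $\Delta$, although it has several Gibbs measures on the $\Delta$-regular tree.

The results have the following limits. The degree must be large. The relaxation time has the optimal order, but the resulting bound on the mixing time is $O(n^2)$ and not $O(n\ln n)$. When $\Delta<C\ln n$ we need a regular graph or a matrix with equal row sums. Finally, the threshold is sharp for rapid mixing that persists under weak external fields: the upper bound tolerates such fields and the lower bound may use them.

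Several ideas in the proof come from elsewhere. The use of measures with small Dirichlet form follows \cite{LMRRW} and the escape argument of \cite{BGPZ}. Deriving mean-field equations by integration by parts goes back to \cite{Chat}, and estimating neighbourhoods from a revealed random sample goes back to \cite{AKK}. We also use the Bochner method \cite{BCDP,CL} and Stein's method for Glauber dynamics \cite{BN}. What we add is a way to locate the unstable regions from the sample, and to show that a slow eigenfunction has little energy in them.

\section{Model}

Let $G=(V,E)$ have $n$ vertices and all degrees at most $\Delta$, and let $M=\{1,\dots,m\}$, $m\ge2$. The \emph{Gibbs distribution} on $M^V$ with external fields $h_v\in\mathbb R^m$ is
$$\pi(\sigma)\propto\exp\Big(-\beta\sum_{\{u,v\}\in E}\V(\sigma(u),\sigma(v))-\sum_vh_v(\sigma(v))\Big).$$
The model of \cite{AIM} has $h=0$. We write $|h|_\infty=\max_{v,a}|h_v(a)|$. Let $\sigma_v\in\mathbb R^m$ be the basis vector $e_{\sigma(v)}$, and let $\varphi(x)$ be the probability vector proportional to $(e^{-x(a)})_{a\in M}$. The \emph{local distribution} at $v$ is
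$$p_v=p_v(\sigma)=\varphi(\V Y_v+h_v),\qquad Y_v=\beta\sum_{u\sim v}\sigma_u .$$

A step of the Glauber dynamics resamples a uniformly chosen vertex from its local distribution. Let $\E_\Lambda$ and $\Var_\Lambda$ be the mean and variance given the values outside $\Lambda$. Put $L=\sum_v(\E_v-1)$ and $\cE(f,g)=-\E[fLg]$, so that $\cE(f):=\cE(f,f)=\sum_v\E\Var_vf$. Let $\lambda$ be the least positive eigenvalue of $-L$. The transition matrix $1+L/n$ is positive semidefinite, so the \emph{relaxation time} is $n/\lambda$. The mixing time in total variation from the worst start satisfies \cite{LP}
\begin{equation}\label{tmix}
t_{mix}(\varepsilon)\le\Big\lceil\frac n\lambda\ln\frac1{\varepsilon\min\pi}\Big\rceil .
\end{equation}

A \emph{system} consists of finitely many types $i$, with masses $n_i>0$, fields $h_i\in\mathbb R^m$, and weights $w_{ij}\ge0$ such that $n_iw_{ij}=n_jw_{ji}$. Its \emph{strength} is $\max_i\sum_jw_{ij}$. Its \emph{free energy} is the following function of probability vectors $p_i$:
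$$F(p)=\sum_in_i\Big(\sum_ap_i(a)\ln p_i(a)+\langle h_i,p_i\rangle\Big)+\frac12\sum_{i,j}n_iw_{ij}\langle p_i,\V p_j\rangle .$$
Local minima have positive entries, and the critical points are the solutions of $p_i=\varphi(\V\sum_jw_{ij}p_j+h_i)$. Let $H\subset\mathbb R^m$ be the space of vectors with zero sum, and put $\|\psi\|_p^2=\sum_a\psi(a)^2/p(a)$. The Hessian of $F$ is
$$Q_p(\psi)=\sum_in_i\|\psi_i\|^2_{p_i}+\sum_{i,j}n_iw_{ij}\langle\psi_i,\V\psi_j\rangle,\qquad\psi_i\in H .$$
Let $\mu(p)$ be the minimum of $Q_p(\psi)$ subject to $\sum_in_i\|\psi_i\|_{p_i}^2=1$. The graph $G$ is itself a system, with unit masses and weight $\beta$ on each edge.

We call $b\ge0$ \emph{monostable} if there is $\delta>0$ such that, for every system of strength at most $b+\delta$ with $|h|_\infty\le\delta$, the free energy has only one local minimum point. Define
$$b_*(\V)=\sup\{b: b\text{ is monostable}\}.$$
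On $H$ we have $\|\psi\|_p\ge\|\psi\|_1$ and $|\langle\psi,\V\psi'\rangle|\le K\|\psi\|_1\|\psi'\|_1$. So $F$ is strictly convex at strength below $1/K$, and $b_*(\V)\ge1/K$.

\section{Preliminaries}

Throughout, $\beta\Delta\le b$ and all fields are bounded by a constant. The symbol $|\cdot|$ applied to a vector is the Euclidean norm. Constants $C,c>0$ may depend on $\V$ and $b$, but not on $G,n,\Delta,\beta$. They depend on the parameter $\rho$ introduced below only when written $C_\rho,c_\rho$. The symbol $o(1)$ refers to $\Delta\to\infty$ with $\rho$ fixed, uniformly in the graph, $\beta$ and $h$.

We begin with two facts about free energies.

\begin{Lemma}\label{marginal}
If $b$ is monostable, there is $\delta_1>0$ such that $|\mu(p)|\ge\delta_1$ at every critical point of every system of strength at most $b$ with $|h|_\infty\le\delta_1$.
\end{Lemma}
\begin{proof}
Suppose $|\mu(p)|<\delta_1$ and put $t_0=1/(1-\mu(p))$. With weights $tw$ and fields $h^t_i=h_i+(1-t)\V\sum_jw_{ij}p_j$, the point $p$ is still critical, and $\mu$ becomes $1-t/t_0$. If $\delta_1$ is small, monostability applies to all systems near the one with $t=t_0$. For $t$ slightly below $t_0$ the point $p$ is a local minimum, and hence the global one. By continuity it is the global minimum at $t_0$ too.

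Let $x(t,d)$ be the unique minimizer for weights $tw$ and fields $h^{t_0}_i+d_i$, where the $d_i\in H$ are small. It is continuous, and it is injective in $d$ by the critical point equation. By invariance of domain, $x(t_0,\cdot)$ maps a small ball homeomorphically onto a neighbourhood of $p$, so it has degree $\pm1$ at $p$. The degree is the same for $t$ slightly above $t_0$. Thus $p$ minimizes a free energy with weights $tw$, although $1-t/t_0<0$. This is a contradiction. \hfill$\Box$
\end{proof}

\begin{Lemma}\label{strict}
The critical points of a free energy are isolated. In particular, all its local minima are strict.
\end{Lemma}
\begin{proof}
We use Ax's theorem \cite{Ax}: if complex power series $z_1,\dots,z_r$ in one variable, $r\ge1$, have no constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

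By the curve selection lemma, a non-isolated critical point gives a nonconstant analytic arc of critical points. Along it consider the functions $\ln(p_i(a)/p_i(m))$ minus their initial values. Choose among them a basis $z_1,\dots,z_r$ of their rational span. All $p_i(a)$ are algebraic over $\mathbb C(e^{z_1},\dots,e^{z_r})$. By the critical point equation, each $z_j$ is an affine function of $p$. So the transcendence degree is at most $r$, a contradiction. \hfill$\Box$
\end{proof}

Next we turn to the dynamics. Let $\sigma^{va}$ be $\sigma$ with the value $a$ at $v$, and let $\partial_{va}f(\sigma)=f(\sigma^{va})-f(\sigma)$. Let $\Pi$ be the orthogonal projection on $H$, and put $\nabla_vf=\Pi(f(\sigma^{va}))_{a\in M}$. We write $\nabla_\Lambda f=(\nabla_vf)_{v\in\Lambda}$ and $\nabla=\nabla_V$. Local distributions are bounded below, so $|\nabla_vf|^2$, $\Var_vf$ and $\sum_a(\partial_{va}f)^2$ agree up to constant factors. Put $\Gamma(g)=\sum_{v,a}|\partial_{va}g|^2$.

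\begin{Lemma}\label{bochner}
(a) Let $L$ be the generator that resamples each $v$ from $\varphi_v(Y_v)$, where the probability vectors $\varphi_v$ are bounded below and have bounded first and second derivatives. Let $J_v=D\varphi_v(Y_v)$ and $g=\nabla f$. Then
$$\nabla Lf=Lg-g+\mathcal Kg+e,\qquad(\mathcal Kg)_v=\beta\,\Pi\sum_{u\sim v}J_u^Tg_u,$$
where $|e|^2\le C\beta(|g|^2+\Gamma(g))$.

(b) For the Glauber dynamics put $\Sigma_v={\rm diag}(p_v)-p_vp_v^T$ and $\psi_v=\Sigma_v\nabla_vf$. Then
$$\E(Lf)^2\ge\E\,Q_{p(\sigma)}(\psi)-o(1)\cE(f).$$
\end{Lemma}
\begin{proof}
(a) In $Lf(\sigma^{va})$, the update at $v$ contributes $-g_v$ after projection. In the update at $u\ne v$, write the resampling law as its value at $\sigma$ plus its increment. The first parts add up to $Lg_v$. The increments contribute
$$\sum_{u\sim v}\langle\partial_{va}\varphi_u(Y_u),\,g_u(\sigma^{va})\rangle,\qquad\partial_{va}\varphi_u(Y_u)=\beta J_u(e_a-\sigma_v)+O(\beta^2).$$
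Terms independent of $a$ vanish under $\Pi$. So we obtain $(\mathcal Kg)_v$ with an error of at most $C\sum_{u\sim v}(\beta^2|g_u|+\beta\sum_a|\partial_{va}g_u|)$. Cauchy--Schwarz gives the bound on $e$.

(b) Here $J_u=-\Sigma_u\V$, so $\langle\psi,g-\mathcal Kg\rangle=Q_{p(\sigma)}(\psi)$. Therefore
$$\E(Lf)^2=-\E\langle\psi,\nabla Lf\rangle=\E\,Q_{p(\sigma)}(\psi)-\E\langle\psi,Lg\rangle-\E\langle\psi,e\rangle .$$
The matrix $\Sigma_v$ is uniformly positive on $H$, and a change at a neighbour moves it by $O(\beta)$. Summation by parts gives $-\E\langle\psi,Lg\rangle\ge c\,\E\Gamma(g)-C\sqrt\beta\,\E[|g|\sqrt{\Gamma(g)}]$. The term $c\,\E\Gamma(g)$ absorbs all errors that involve $\Gamma(g)$. \hfill$\Box$
\end{proof}

The next lemma says that a measure with small Dirichlet form nearly satisfies the first and second order conditions for a minimum of the free energy.

\begin{Lemma}\label{orders}
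Fix the values outside $\Lambda$. Let $\pi'$ be the conditional Gibbs distribution reweighted by $e^{-U}$, where $|\partial_{va}U|\le\tau\le1$. Let $\nu=g^2\pi'$ be a probability measure, and let $I$ be the Dirichlet form of $g$ for the Glauber dynamics of $\pi'$. Let $\xi,\psi$ be fixed vectors supported in $\Lambda$, with $\xi_v\in\mathbb R^m$ and $\psi_v\in H$.

(a) $\E_\nu\sum_v\langle\xi_v,\sigma_v-p_v\rangle\le C|\xi|\sqrt I+C\tau\sum_v|\xi_v|$.

(b) Put $B_{uv}=\max_{\sigma,a,a'}|\partial_{ua'}\partial_{va}U|$. If $\sum_{u\in{\rm supp}\,\psi,\,u\ne v}B_{uv}\le\tau$ for all $v\in{\rm supp}\,\psi$, then
$$\E_\nu Q_{p(\sigma)}(\psi)\ge-C(I+\sqrt I+\beta+\tau)|\psi|^2 .$$
\end{Lemma}
\begin{proof}
In this proof means and norms refer to $\pi'$, whose local distributions are $p'_v=p_v+O(\tau)$. If $\E_vk_v=0$, then $|\E[g^2k_v]|\le C\max|k_v|(\E\Var_vg)^{1/2}$. Hence
\begin{equation}\label{cent}
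\Big|\E_\nu\sum_vk_v\Big|\le C\sqrt I\Big(\sum_v\max|k_v|^2\Big)^{1/2}.
\end{equation}
Taking $k_v=\langle\xi_v,\sigma_v-p'_v\rangle$ proves (a).

For (b) let $|\psi|=1$, and define
$$Df=\sum_{v,a}\psi_v(a)\partial_{va}f,\qquad Z=\sum_vZ_v,\qquad Z_v=\frac{\psi_v(\sigma(v))}{p'_v(\sigma(v))},$$
where the denominator is the local probability of the current value. Then $\E[Df]=\E[fZ]$ for all $f$. For $u\ne v$,
$$\partial_{va}Z_u=Z_u\Big(\one_{u\sim v}\big(\beta\langle\sigma_u-p'_u,\V(e_a-\sigma_v)\rangle+O(\beta^2)\big)+O(B_{uv})\Big).$$
Thus $|\partial_{va}Z|\le C$ on the support of $\psi$, and
$$DZ=\sum_v\|\psi_v\|_{p_v}^2+\sum_uk_u+O(\beta+\tau),\qquad k_u=\beta Z_u\sum_{v\sim u}\langle\sigma_u-p'_u,\V\psi_v\rangle .$$
We have $|k_u|\le C|\psi_u|$ and $\E_uk_u=\beta\sum_{v\sim u}\langle\psi_u,\V\psi_v\rangle$. By (\ref{cent}),
$$\E_\nu DZ=\E_\nu Q_{p(\sigma)}(\psi)+O(\sqrt I+\beta+\tau).$$
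On the other hand,
\begin{align*}
\|gZ\|_2^2=\E[D(g^2Z)]&=\E_\nu DZ+\sum_{v,a}\psi_v(a)\E[\partial_{va}(g^2)\,Z(\sigma^{va})]\\
&\le\E_\nu DZ+C\sqrt I(\|gZ\|_2+1).
\end{align*}
Here we bounded the integrand by $|\partial_{va}g|\,(|gZ|(\sigma^{va})+|gZ|+C|g|)$. It follows that $\E_\nu DZ\ge-C(I+\sqrt I)$. \hfill$\Box$
\end{proof}

Lemma~\ref{orders} needs directions that do not depend on the free values. We shall choose them after revealing a small sample. Fix an integer $R\ge1$ and put $\rho=1/(R+1)$. Give the vertices independent uniform labels $\ell(v)\in\{0,\dots,R\}$, independently of $\sigma$, and let $A=\{v:\ell(v)=0\}$. The \emph{observation} $\omega$ consists of all labels and of the values of $\sigma$ on $A$. Given $\omega$, the other values have the conditional Gibbs distribution. We write $\E^\omega$ for its mean.

Let $Y_v^j$ be the part of the sum $Y_v$ that comes from neighbours with label $j$. We say that $v$ \emph{fails} if $\max_j|Y_v^j-\rho Y_v|>\rho^2$. By Hoeffding's inequality, for every $\sigma$ and large $\Delta$,
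\begin{equation}\label{hoeff}
\mathbb P\big(\max_j|Y_v^j-\rho Y_v|>\rho^2/2\ \big|\ \sigma\big)\le e^{-3c_\rho\Delta}.
\end{equation}
Let $\hat Y_v$ be the nonnegative vector with sum $\beta\deg v$ that is nearest to $Y_v^0/\rho$. Let $\hat p_v$ be the local distribution computed from $\hat Y_v$, and define the \emph{residual} $r_v=\hat Y_v-\beta\sum_{u\sim v}\hat p_u$. These are functions of $A$ and the values on $A$. If $v$ does not fail, then for every $j$
\begin{equation}\label{est}
|\hat Y_v-Y_v|+|\hat p_v-p_v|+\beta\,\#\{u\sim v:\ell(u)=j\}\le C\rho .
\end{equation}

\section{Main results}

\begin{Theorem}\label{fast}
Let $\V$ be a symmetric matrix and let $0<b<b_*(\V)$. There are $\delta,C,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$, $\beta\le b/\Delta$ and $|h|_\infty\le\delta$, and suppose that at least one of these conditions holds:
\begin{enumerate}
\item[(i)] $\Delta\ge C\ln n$;
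\item[(ii)] all rows of $\V$ have the same sum;
\item[(iii)] $G$ is $\Delta$-regular.
\end{enumerate}
Then the relaxation time is at most $Cn$, and $t_{mix}(\varepsilon)\le Cn(n+\ln(1/\varepsilon))$.
\end{Theorem}

\begin{Theorem}\label{slow}
Let $b>b_*(\V)$ and $\delta>0$. There is $c>0$ such that, for all large $\Delta$ and all $n\ge\Delta^2$, some graph with $n$ vertices and degrees at most $\Delta$, with some fields $|h|_\infty\le\delta$, has $t_{mix}(1/4)\ge e^{cn}$ at $\beta=b/\Delta$.
\end{Theorem}

So $b_*(\V)$ cannot be increased in case (i) for any matrix, nor in case (ii) for any matrix that it covers. Case (ii) includes the Potts and clock models of either sign, and every matrix invariant under a transitive group of permutations of $M$. In cases (ii) and (iii) the degree may stay fixed as $n\to\infty$.

Since $\min\pi\ge e^{-Cn}$, Theorem~\ref{fast} follows from (\ref{tmix}) once we show $\lambda\ge c$. We shall apply Lemma~\ref{bochner}(b) to an eigenfunction. The task is to show that little of its energy lies where the Hessian is not positive.

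\subsection{Proof of Theorem \ref{fast} in case (i)}

Take $\delta=\delta_1/2$ and a small $\rho$. If the constant in (i) is large in terms of $\rho$, then by (\ref{hoeff}), for every $\sigma$, no vertex fails with probability $1-o(1)$. Let $-Lf=\lambda f$ with $\E f^2=1$, and suppose $\lambda\le1$. Call $\omega$ \emph{unstable} if $\mu(\hat p)<\delta_1$, and put $\chi(\sigma)=\mathbb P(\omega\text{ is unstable}\mid\sigma)$.

The profile $\hat p$ is a critical point for the fields $h_v+\V r_v$. By Lemma~\ref{marginal}, an unstable $\omega$ is of one of two kinds.
\begin{itemize}
\item There is $v$ with $|r_v|\ge c$. Put $\xi_u=\beta r_v/|r_v|$ for the neighbours $u\notin A$ of $v$, and $\xi_u=0$ otherwise. If no vertex fails, (\ref{est}) gives $\sum_u\langle\xi_u,\sigma_u-p_u\rangle\ge c-C\rho$.
\item There is a unit vector $\psi$ with $Q_{\hat p}(\psi)\le-\delta_1$. If no vertex fails, (\ref{est}) and Cauchy--Schwarz give $Q_{p(\sigma)}(\psi\one_{V\setminus A})\le-\delta_1+C\sqrt\rho$.
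\end{itemize}
Both quantities are always bounded by $C$ in absolute value. Draw $\sigma$ from $f^2\pi$ and apply Lemma~\ref{orders} given $\omega$, with $U=0$. The conditional Dirichlet forms $I$ have mean at most $\lambda$. So each kind has probability at most $C\sqrt\lambda+o(1)$, that is,
\begin{equation}\label{chi}
\E[\chi f^2]\le C\sqrt\lambda+o(1).
\end{equation}

Let $d_v(\sigma)=|\chi(\sigma)-\mathbb P(\omega\text{ is unstable}\mid\sigma,\,v\notin A)|$. The subtracted term does not depend on $\sigma(v)$, so $|\partial_{va}\chi|\le d_v(\sigma)+d_v(\sigma^{va})$. Bessel's inequality for the independent variables $\one_{v\in A}$ gives $\sum_vd_v(\sigma)^2\le\rho$. Expanding $\cE(\chi f,f)=\lambda\E[\chi f^2]$ and using reversibility, we get
\begin{align*}
\E[\chi|\nabla f|^2]&\le C\lambda\E[\chi f^2]+C\,\E\sum_vd_v\,(|f|+|\nabla_vf|)\,|\nabla_vf|\\
&\le C\lambda\E[\chi f^2]+C\sqrt{\rho\lambda}.
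\end{align*}
If $\chi(\sigma)<1/2$, some labelling has no failure and is not unstable, so $\mu(p(\sigma))\ge\delta_1-C\rho$. Hence $Q_{p(\sigma)}(\psi)\ge(c-C\chi(\sigma))|\psi|^2$ for all $\sigma$ and $\psi$. Lemma~\ref{bochner}(b) and (\ref{chi}) now give, after division by $\lambda$,
$$c\le C\sqrt\lambda+C\sqrt{\rho/\lambda}+o(1).$$
For small $\rho$ and large $\Delta$ this excludes $\lambda=\sqrt\rho$ at every $\beta\in[0,b/\Delta]$. But $\lambda$ is continuous in $\beta$ and equals $1$ at $\beta=0$. Therefore $\lambda>\sqrt\rho$. \hfill$\Box$

\subsection{Proof of Theorem \ref{fast} in cases (ii) and (iii)}

When $\Delta$ is fixed, a typical configuration has unstable regions at a positive density, so we must treat them one at a time.

\paragraph{The reference state.}
Assume $\beta>0$. Put $s=b$ in case (ii) and $s=\beta\Delta$ in case (iii). Consider two types of equal mass with $w_{12}=w_{21}=s$, no other weights and no field. The minimizer is unique, so it has the form $(p^*,p^*)$, where $p^*=\varphi(s\V p^*)$. In case (ii), $p^*$ is uniform. Indeed, the uniform point is critical at every strength in $[0,s]$, and by Lemma~\ref{marginal} its $\mu$ stays positive.

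Let $\|x\|_*$ be the standard deviation of $x\in\mathbb R^m$ under $p^*$. It is a norm on vectors modulo constants, dual to $\|\cdot\|_{p^*}$. Fields are regarded modulo constants from now on. Lemma~\ref{marginal} gives, with $\gamma=1-\delta_1$,
\begin{equation}\label{gamma}
s\|\V\psi\|_*\le\gamma\|\psi\|_{p^*}\qquad(\psi\in H).
\end{equation}
The derivative of $\varphi$ at $s\V p^*$ is an isometry from $\|\cdot\|_*$ to $\|\cdot\|_{p^*}$. So there are $\gamma_1,\kappa\in(0,1)$ such that, for all small $\eta>0$,
\begin{equation}\label{contr}
s\|\V(\varphi(s\V p^*+x+h)-p^*)\|_*\le\gamma_1\eta\quad\text{if }\|x\|_*\le\eta,\ \|h\|_*\le\kappa\eta .
\end{equation}
Below, $C$ and $c$ may depend on $\eta$, but the constant in $O(\eta)$ does not.

On any graph with degrees at most $\Delta$, the \emph{completed model} is the one with fields $(s-\beta\deg v)\V p^*+h_v$. Its local distributions are
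$$p_v=\varphi(s\V p^*+x_v+h_v),\qquad x_v=\V(Y_v-\beta\deg(v)\,p^*).$$
In cases (ii) and (iii) it coincides with the original model. It therefore suffices to prove $\lambda\ge c$ for all completed models with small $h$.

\paragraph{Clusters.}
Let $\eta$ be small and $\|h_v\|_*\le\kappa\eta$. Define $\hat x_v$ from $\hat Y_v$ as $x_v$ is defined from $Y_v$. Then
\begin{equation}\label{res}
\hat x_u=\beta\sum_{v\sim u}\V(\hat p_v-p^*)+\V r_u .
\end{equation}
Among the vertices with $\|\hat x_v\|_*>\eta$, join those at distance at most $2R+2$. The components are the \emph{clusters}. In a cluster $S$ choose, by a fixed rule, a maximal set $T$ of vertices at mutual distances at least $3$. Put
$$k=|S|+\Delta|T|,\qquad\alpha_u=1+\Delta\one_{u\in T},\qquad\Lambda=\{v\notin A:{\rm dist}(v,S)\le\ell(v)\}.$$
All these objects are determined by $\omega$. Note that $k\ge\Delta$, and that $\sum_{u\sim v}\alpha_u\le2\Delta$ for every $v$.

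\begin{Lemma}\label{alt}
There is $\theta>0$, independent of $\rho$, such that every cluster satisfies one of the following:

(a) $\sum_{u\in S}\alpha_u|r_u|\ge\theta k$;

(b) $Q_{\hat p}(\psi)\le-\theta k$ for some $\psi$ supported in $S$ with $\max_u|\psi_u|\le1$.
\end{Lemma}
\begin{proof}
Suppose (a) is false. Neighbours of $S$ outside $S$ have $\|\hat x_v\|_*\le\eta$. So (\ref{contr}) and (\ref{res}) give, for $u\in S$,
$$(1-\gamma_1)\eta\le C|r_u|+C\beta\,\#\{v\in S:v\sim u\}.$$
Multiply by $\Delta$ and sum over $T$, whose neighbourhoods are disjoint. For small $\theta$ we find $k\le C|S|$, and hence $\sum_{u\in S}|r_u|\le C\theta|S|$.

Fix a small $\zeta>0$. Split $S$ into at most $J=J(\zeta)$ cells, on each of which $(\hat x_u,h_u)$ varies by at most $\zeta$. Among the $J+1$ numbers $N=(\zeta/J)^j|S|/J$, $0\le j\le J$, there is one such that no cell has size in $(\zeta N/J,N)$. Call a cell heavy if its size is at least $N$. The largest cell is heavy, and the cells that are not heavy contain at most $\zeta N$ vertices in all.

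Take the heavy cells as types, with their sizes as masses. Let $w_{ij}$ be $\beta$ times the average number of neighbours in cell $j$ of a vertex in cell $i$, and let $s_i=\sum_jw_{ij}\le s$. Let $\hat x_i,h_i,q_i$ be the values of $\hat x,h,\hat p$ at one vertex of cell $i$. Average (\ref{res}) over the cell. If $\theta$ is small in terms of $\zeta$, we obtain
\begin{equation}\label{quot}
\hat x_i=\sum_jw_{ij}\V(q_j-p^*)+d_i,\qquad\|d_i\|_*\le(1-s_i/s)\gamma_1\eta+C\zeta .
\end{equation}

Suppose $\mu(q)\ge-\sqrt\zeta$. Replace $w$ by $w'=(1-2\sqrt\zeta)w$. The Hessian at $q$ becomes positive definite, and the equation in (\ref{quot}) holds with $d_i$ changed by $O(\sqrt\zeta)$. For small $\zeta$, (\ref{contr}) shows that the map
$$x\mapsto\Big(\sum_jw'_{ij}\V\big(\varphi(s\V p^*+x_j+h_j)-p^*\big)+d_i\Big)_i$$
preserves $\{\max_i\|x_i\|_*\le\eta\}$. It has a fixed point there, besides the fixed point $\hat x$, which lies outside. The corresponding profile $q'\ne q$ is within $O(\eta)$ of $p^*$ at every type. By (\ref{gamma}) its Hessian is positive definite as well.

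Now add a type $0$ of mass $n_0$ and zero field, with
$$w'_{i0}=s-\sum_{j\ne0}w'_{ij},\qquad w'_{0i}=n_iw'_{i0}/n_0,\qquad w'_{00}=s-\sum_{i\ne0}w'_{0i}.$$
Give type $i$ the field $h_i+d_i=O(\eta)$. At $1/n_0=0$, both $(p^*,q)$ and $(p^*,q')$ solve the critical point equations, with invertible block triangular Jacobians. By the implicit function theorem they persist for large $n_0$. They are local minima, because the mass-normalized Hessian entries between type $0$ and the others are $O(n_0^{-1/2})$. The system has strength $s\le b$, so this contradicts monostability.

Thus $\mu(q)<-\sqrt\zeta$. Take a minimizing direction with $\max_i|\psi_i|=1$, and extend it as a constant on each heavy cell and by zero elsewhere. Replacing $q_i$ by $\hat p_u$ causes a relative error $O(\zeta)$ in the first sum of $Q$. So $Q_{\hat p}(\psi)\le-\frac12\sqrt\zeta N$, which gives (b) for small $\theta$. \hfill$\Box$
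\end{proof}

We need a smooth count of the failures near $S$. Let $\Psi_u\in[0,1]$ be the $(R+3)$-th power of a fixed smooth function of $(Y_u^0,\dots,Y_u^R)$ with values in $[0,1]$. Choose it so that $\Psi_u=1$ if $u$ fails and $\Psi_u=0$ outside the event in (\ref{hoeff}). Put
$$\Phi=\sum_{u:\,{\rm dist}(u,T)\le R+2}\alpha_u\Psi_u .$$
For $v\sim u$ we have $|\partial_{va}\Psi_u|\le C_\rho\beta(\sqrt{\Psi_u}+\beta^{R+2})$, and second differences at two distinct neighbours are at most $C_\rho\beta^2$. Using $\sum_{u\sim v}\alpha_u\le2\Delta$ and Cauchy--Schwarz, we get
\begin{equation}\label{smooth}
|\partial_{va}\Phi|\le C_\rho,\quad\sum_{u\ne v}\max|\partial_{ua'}\partial_{va}\Phi|\le C_\rho,\quad\Gamma(\Phi)\le C_\rho(\Phi+k/\Delta).
\end{equation}

Let $\rho$ be small in terms of $\eta$. We claim that, for every $\sigma$ and $v$ with $\|x_v\|_*>2\eta$,
\begin{equation}\label{detect}
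\mathbb P\big(v\text{ lies in a cluster with }\Phi\le k/\sqrt\Delta\ \big|\ \sigma\big)=1-o(1).
\end{equation}
If $v$ does not fail, it lies in a cluster. To bound $\Phi$ we use Finner's inequality \cite{Finner}. For nonnegative functions $f_u$ of independent variables it states that $\E\prod f_u^{t_u}\le\prod(\E f_u)^{t_u}$, provided that the exponents $t_u\ge0$ of the functions involving any one variable sum to at most $1$. For a fixed set $T$ take $t_u=\alpha_u/(2\Delta)$ and $f_u=e^{2c_\rho\Delta\Psi_u}$. With (\ref{hoeff}) this gives $\E[e^{c_\rho\Phi}\mid\sigma]\le e^{|T|}$ for large $\Delta$. So $\Phi>\sqrt\Delta|T|$ has probability at most $e^{(1-c_\rho\sqrt\Delta)|T|}$. The set $T$ of the cluster of $v$ comes within distance $2$ of $v$ and is connected by steps of length at most $2R+6$. There are at most $\Delta^{C_\rho j}$ such sets of size $j$. A union bound proves (\ref{detect}).

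\begin{Lemma}\label{hardy}
Let $\rho$ be small and $\Delta$ large. For every $\omega$, every cluster, all values outside $\Lambda$ that agree with $\omega$, and every function $g$,
$$\E_\Lambda[g^2\one_{\Phi\le\rho k/2}]\le C\,\E_\Lambda|\nabla_\Lambda g|^2+Ce^{-k/\Delta^{1/4}}\E_\Lambda g^2 .$$
\end{Lemma}
\begin{proof}
Let $\vartheta$ increase smoothly from $0$ on $[0,\rho/2]$ to $1$ on $[\rho,\infty)$, and put $U=k\Delta^{-1/4}\vartheta(\Phi/k)$. By (\ref{smooth}), first differences of $U$ are $o(1)$, and
$$|\partial_{ua'}\partial_{va}U|\le C_\rho\Delta^{-1/4}(|\partial_{ua'}\partial_{va}\Phi|+1/k).$$
As $|S|\le k$, Lemma~\ref{orders} applies with $\tau=o(1)$ to any $\psi$ supported in $S\setminus A$. Let $\nu$ be the conditional Gibbs distribution reweighted by $e^{-U}g^2$, and let $I$ be as in that lemma.

In case (a) of Lemma~\ref{alt}, put $\xi_v=\beta\sum_{u\in S,\,u\sim v}\alpha_ur_u/|r_u|$ for $v\notin A$, with $0/0=0$. This vector is supported in $\Lambda$, with $|\xi_v|\le C$ and $\sum_v|\xi_v|\le Ck$. By (\ref{est}),
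$$\sum_v\langle\xi_v,\sigma_v-p_v\rangle\ge\theta k-C\rho k-C\Phi .$$
In case (b), (\ref{est}) gives
$$-Q_{p(\sigma)}(\psi\one_{V\setminus A})\ge\theta k-C\rho k-C\Phi .$$
In either case the left side is at least $\theta k/2$ when $\Phi\le\rho k$, and it is always at least $-Ck$. So Lemma~\ref{orders} gives $c>0$, independent of $\rho$, such that $I\ge c$ or $\nu(\Phi>\rho k)\ge c$. Since $U\ge0$, the first alternative implies $\E_\Lambda[e^{-U}g^2]\le C\E_\Lambda|\nabla_\Lambda g|^2$. The second implies $\E_\Lambda[e^{-U}g^2]\le Ce^{-k/\Delta^{1/4}}\E_\Lambda g^2$. \hfill$\Box$
\end{proof}

Apply Lemma~\ref{hardy} to the cluster of $v$, if there is one, and average. By (\ref{detect}),
\begin{equation}\label{vertex}
\E[g^2\one_{\|x_v\|_*>2\eta}]\le C\cE(g)+Ce^{-\Delta^{3/4}}\E g^2 .
\end{equation}

\paragraph{A first bound on the gap.}
The next estimate is exponential in the volume, but with a very small rate. It will be used inside the sets $\Lambda$.

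\begin{Lemma}\label{crude}
There is $\eta_1>0$ such that, for large $\Delta$, every completed model on $N$ vertices with $\|h_v\|_*\le\eta_1$ has $1/\lambda\le(2N)^C\exp(Ne^{-\sqrt\Delta})$.
\end{Lemma}
\begin{proof}
Fix a small $\eta$ and put $\eta_1=\kappa\eta$, so that (\ref{vertex}) holds. Let $\mathcal R$ be a smooth radial map, $1$-Lipschitz for $\|\cdot\|_*$, that is the identity on the ball of radius $2\eta$ and takes values in the ball of radius $3\eta$. Let $\tilde L$ resample $v$ from $\varphi(s\V p^*+\mathcal R(x_v)+h_v)$, and let $\tilde\pi$ be its stationary law.

By (\ref{gamma}), the operator $\mathcal K$ of Lemma~\ref{bochner}(a) has norm at most $\gamma+O(\eta)<1$ for $\|g\|_*^2=\sum_v\|g_v\|_*^2$. Hence $g=\nabla e^{t\tilde L}f$ satisfies
$$\Big(\frac{d}{dt}-\tilde L\Big)\|g\|_*^2\le2\langle g,-g+\mathcal Kg+e\rangle_*-c\Gamma(g)\le-c\|g\|_*^2 .$$
By the maximum principle, $\max|\nabla e^{t\tilde L}f|\le Ce^{-ct}\max|\nabla f|$.

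Let $f$ be $1$-Lipschitz for the Hamming distance. Then $f_1=\int_0^\infty(e^{t\tilde L}f-\E_{\tilde\pi}f)\,dt$ satisfies $-\tilde Lf_1=f-\E_{\tilde\pi}f$ and $|\nabla f_1|\le C\sqrt N$. For a probability measure $\nu=g^2\pi$ we have $|\E_\nu Lf_1|=|\cE(g^2,f_1)|\le C\sqrt{N\cE(g)}$. Also $|(L-\tilde L)f_1|^2\le CN\,\#\{v:\|x_v\|_*>2\eta\}$. With (\ref{vertex}) this gives
\begin{equation}\label{stein}
|\E_\nu f-\E_{\tilde\pi}f|\le CN\big(\sqrt{\cE(g)}+e^{-\Delta^{3/4}/2}\big).
\end{equation}

Let $0<\pi(B)\le1/2$ and $\iota=\cE(\one_B)/\pi(B)$, and suppose $\iota\le N^{-2}$. Let $f$ be the distance to $B^c$. Apply (\ref{stein}) to $\pi(\cdot\mid B)$ and to $\pi(\cdot\mid B^c)$. By Markov's inequality, half of the mass of $B$ is within distance $d=C(1+Ne^{-\Delta^{3/4}/2})$ of $B^c$. Send each such configuration to the last point of $B$ on a shortest path to $B^c$. Each step changes $\pi$ by a bounded factor, so
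$$1/\iota\le C\sum_{j\le d}\binom NjC^j\le(2N)^C\exp\big(Ne^{-\sqrt\Delta}/2\big).$$
The last bound also holds if $\iota>N^{-2}$. Cheeger's inequality \cite{LP}, which here reads $\lambda\ge\min_B\iota^2/(2N)$, finishes the proof. \hfill$\Box$
\end{proof}

\paragraph{The energy in one cluster.}
Now construct the clusters with $\eta=\eta_1/3$, assuming $\|h_v\|_*\le\kappa\eta$. Fix $\omega$ and a cluster $S$, and put $k_0=k/\sqrt\Delta$. Call the values outside $\Lambda$ \emph{admissible} if they extend to a configuration with $\Phi\le3k_0$. We claim that then
\begin{equation}\label{block}
\Var_\Lambda g\le e^{Ck_0}\E_\Lambda|\nabla_\Lambda g|^2 .
\end{equation}

The conditional law is the completed model on the graph induced by $\Lambda$, with fields
$$h'_u=h_u+\beta\sum_{v\sim u,\,v\notin\Lambda}\V(\sigma_v-p^*).$$
Let $u\in\Lambda$ be at distance $d$ from $S$, and suppose that it does not fail in the extension. Its neighbours with label at most $d-2$ are outside $\Lambda$, and those with label at least $d+1$ are inside. So $h'_u=h_u+(d-1)_+\rho\,x_u+O(\rho)$. If $d\ge1$, then $u$ belongs to no cluster, and $\|x_u\|_*\le\eta+C\rho$. Thus $\|h'_u\|_*\le\eta_1$ for all but at most $3k_0$ vertices. Setting the exceptional $h'_u$ to zero changes all probabilities by a factor of at most $e^{Ck_0}$. Since $|\Lambda|\le2\Delta^Rk$ and $k\ge\Delta$, Lemma~\ref{crude} gives (\ref{block}).

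Write $\bar g=g-\E_\Lambda g$. Lemma~\ref{hardy}, applied to $\bar g$ together with (\ref{block}), and then to the constant $1$, yields
\begin{equation}\label{apriori}
\E^\omega[\bar g^2\one_{\Phi\le3k_0}]\le C\,\E^\omega|\nabla_\Lambda g|^2,\qquad\E_\Lambda\one_{\Phi\le3k_0}\le Ce^{-k/\Delta^{1/4}} .
\end{equation}

Let $L'=\sum_{v\notin A}(\E_v-1)$, and let $\Lambda^+$ consist of $\Lambda$ and its neighbours outside $A$. Then
$$L'\bar g=\overline{L'g}+W,\qquad W=\sum_{v\in\Lambda^+\setminus\Lambda}\big(\E_\Lambda(\E_v-1)-(\E_v-1)\E_\Lambda\big)g,$$
because all other updates commute with $\E_\Lambda$. Changing one outside value changes the conditional law on $\Lambda$ by a bounded factor. Therefore $|\partial_{va}\E_\Lambda g|\le C\E_\Lambda|\partial_{va}g|+C\E_\Lambda|\bar g|$, and
$$W^2\le C|\Lambda^+|^2\big(\E_\Lambda|\nabla_{\Lambda^+}g|^2+\Var_\Lambda g\big).$$
The right side depends only on the values outside $\Lambda$. Moreover, $|\Lambda^+|^2e^{Ck_0-k/\Delta^{1/4}}=o(1)$. So (\ref{block}) and the second bound in (\ref{apriori}) give
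\begin{equation}\label{comm}
\E^\omega[W^2\one_{\Phi\le3k_0}]\le o(1)\,\E^\omega|\nabla_{\Lambda^+}g|^2 .
\end{equation}

Let $\chi=\min(1,(2-\Phi/k_0)_+)$. By (\ref{smooth}) and $k_0\ge\sqrt\Delta$, we have $\Gamma(\chi)\le o(1)\one_{\Phi\le3k_0}$. For real numbers,
$$(\chi^2y-\chi'^2y')(y-y')\ge\tfrac14(\chi^2+\chi'^2)(y-y')^2-(\chi-\chi')^2(y^2+y'^2).$$
Apply this to $y=\bar g$ and sum over the transitions of $L'$. Since $\nabla_\Lambda\bar g=\nabla_\Lambda g$,
\begin{equation}\label{cacc}
\E^\omega[\chi^2|\nabla_\Lambda g|^2]\le C\,\E^\omega[\chi^2|\bar g|\,|L'\bar g|]+o(1)\,\E^\omega[\bar g^2\one_{\Phi\le3k_0}].
\end{equation}

\paragraph{Conclusion.}
Let $\cE'$ be the Dirichlet form of $L'$ given $\omega$. The sets $\Lambda^+$ of different clusters are disjoint. Sum (\ref{cacc}) over the clusters, using (\ref{comm}) and the first bound in (\ref{apriori}) for both $g$ and $L'g$:
\begin{equation}\label{sum}
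\sum_S\E^\omega[\chi^2|\nabla_\Lambda g|^2]\le C\sqrt{\cE'(g)\,\cE'(L'g)}+o(1)\,\cE'(g).
\end{equation}

Let $-Lf=\lambda f$ with $\E f^2=1$, and put $t=\sqrt{\lambda+\rho}$. Given $\omega$, let $g$ be the projection of $f$ on the eigenspaces of $-L'$ with eigenvalues at most $t$. Then
$$\cE'(g)\le\cE'(f),\qquad\cE'(L'g)\le t^2\cE'(f),\qquad\cE'(f-g)\le\E^\omega(L'f)^2/t .$$
The mean of $\cE'(f)$ over $\omega$ is at most $\lambda$. Since the labels are independent,
$$\E(L'f)^2=(1-\rho)^2\E(Lf)^2+\rho(1-\rho)\cE(f)\le\lambda t^2 .$$
Use (\ref{sum}) for $g$ and the bound $C\cE'(f-g)$ for $f-g$, and average over $\omega$. By (\ref{detect}), a vertex with $\|x_v\|_*>2\eta$ lies in a set $\Lambda$ with $\chi=1$ with probability at least $1-\rho-o(1)$, whatever $\sigma$ is. Hence
$$\sum_v\E\big[|\nabla_vf|^2\one_{\|x_v\|_*>2\eta}\big]\le(Ct+o(1))\lambda .$$

At all other vertices $p_v=p^*+O(\eta)$. So (\ref{gamma}) gives
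$$Q_{p(\sigma)}(\psi)\ge c|\psi|^2-C\sum_v|\psi_v|^2\one_{\|x_v\|_*>2\eta}.$$
By Lemma~\ref{bochner}(b), after division by $\lambda$,
$$\lambda\ge c-C\sqrt{\lambda+\rho}-o(1).$$
Here $c$ and $C$ do not depend on $\rho$. Taking $\rho$ small and then $\Delta$ large, we conclude that $\lambda$ is bounded below by a positive constant. \hfill$\Box$

\subsection{Proof of Theorem \ref{slow}}

No number in $(b_*,b)$ is monostable. So there is a system of strength less than $b$, with $|h|_\infty\le\delta$, that has two local minima. They are strict by Lemma~\ref{strict}. Normalize the masses to have sum $1$, and split the vertices into classes of sizes $n_in+O(1)$, with field $h_i$ on class $i$. Join vertices of classes $i$ and $j$ independently with probability $w_{ij}/(\beta n_jn)$. This is symmetric in $i,j$, and it is at most $1$ for large $\Delta$.

Expected degrees are at most $(1-c)\Delta$. By the Chernoff and Markov inequalities, with probability $1-o(1)$ only $o(n\Delta)$ edges meet a vertex of degree above $\Delta$. Delete these edges. Before the deletion, Bernstein's inequality shows that, for fixed $\sigma$ and $0<\zeta<1$, the exponent in $\pi(\sigma)$ deviates from its mean by more than $\zeta n$ with probability at most $2e^{-c\zeta^2\Delta n}$. Take $\zeta=\Delta^{-1/4}$ and a union bound over the $m^n$ configurations. We obtain a graph on which the empirical distributions of the classes take each possible value $p$ with probability proportional to $\exp(-nF(p)+o(n))$, uniformly in $p$.

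Choose disjoint small balls around the two minima, such that near the boundary of each ball $F$ exceeds its value at the centre by a positive constant. One of the two corresponding sets of configurations has probability at most $1/2$. A step moves $p$ by $O(1/n)$, so the probability of leaving this set in one step, starting from $\pi$ conditioned on it, is at most $e^{-cn}$. The bottleneck bound \cite{LP} gives $t_{mix}(1/4)\ge e^{cn}/4$, and we decrease $c$. \hfill$\Box$

\medskip\noindent
\textbf{Remark.} Conditions (ii) and (iii) served to provide a constant reference state with the contraction property (\ref{contr}). We do not know whether Theorem~\ref{fast} holds with none of (i)--(iii), or whether the mixing time is nearly linear throughout its range.

\section{Particular cases}

\subsection{Rapid mixing beyond uniqueness on the tree}

A saddle point of the free energy can be sustained by a boundary condition on a tree, but it does not trap the dynamics. This separates the two thresholds.

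\begin{Theorem}\label{tree}
There are a matrix $\V$ with equal row sums and a number $s<b_*(\V)$ such that, for all large $\Delta$ and $\beta=s/\Delta$, the model with $h=0$ has more than one Gibbs measure on the $\Delta$-regular tree. By Theorem~\ref{fast}, its relaxation time is nevertheless $O(n)$ on every graph of maximum degree $\Delta$.
\end{Theorem}
\begin{proof}
Let $s=16/3$ and let $B$ be large. For $y\in[-B,1]\times[-1,1]$, let $P_y$ be the law on the four points $(-B,0)$, $(0,\pm1)$, $(1,0)$ with respective weights
$$e^{-sB(y_1-1/2)},\qquad\tfrac12e^{\pm sy_2},\qquad\alpha e^{s(y_1-3/4)}.$$
Thus $P_y(X)\propto P_0(X)e^{s\langle X,y\rangle}$. Let $g(y)$ be its mean. The coordinate $g_1$ increases with $y_1$ and with $\alpha$. Take the least $\alpha$ for which $g_1(x,0)=x$ has a root in $[1/2,1]$. Then $g_1(x,0)\le x$ on this interval, and the roots are isolated. The function $\ln(x/(1-x))$ is strictly convex on $[1/2,1)$, with tangent $\ln3+s(x-3/4)$ at $3/4$. It follows that, as $B\to\infty$, $\alpha\to3$ and all roots tend to $3/4$. Fix a large $B$. Then:
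\begin{itemize}
\item $g_1(y)<-2$ if $y_1\le1/2$, since $(-B,0)$ then has probability bounded below independently of $B$.
\item $g_1(y)<y_1$ if $y_1\ge-1$, unless $y=(x_0,0)$ for a root $x_0$. Indeed, a positive $g_1$ strictly decreases with $|y_2|$.
\item On $\{y_1\le-1\}$ the covariance of $P_y$ is $O(B^2e^{-B})$. So $g$ contracts this set and has a fixed point $x^*$ in it.
\end{itemize}

Assign one of the four points $X(a)$ to each $a\in M$, with frequencies within a factor $e^{\pm\delta}$ of $P_{x^*}$ and equal for $(0,\pm1)$. Let $\bar x$ be the average of the $X(a)$, and put
$$\V(a,a')=-\langle X(a)-\bar x,X(a')-\bar x\rangle .$$
The rows of $\V$ sum to zero. We show that $s$ is monostable if $\delta$ is small in terms of $B$. This implies $s<b_*(\V)$.

Let $p$ be a critical point of a system of strength at most $s+\delta$ with $|h|_\infty\le\delta$, and let $x_i$ be the mean of $X$ under $p_i$. Put
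$$y_i=x^*+\sum_j\bar w_{ij}(x_j-x^*),\qquad\bar w=w/(s+\delta).$$
The law of $X$ under $p_i$ is $P_{y_i}$ up to factors $e^{O(\delta)}$, so $x_i=g(y_i)+O(\delta)$. Let $z=\max_ix_{i,1}$. By the covariance bound, the critical point equations for the means are a contraction on $\{z\le-1\}$. So at most one critical point has $z\le-1$.

Suppose $z>-1$. All $y_{i,1}$ are at most $z$. The equation at a maximizing type therefore forces $z$ to be arbitrarily close to a root $x_0$ when $\delta$ is small. Fix a small $\zeta>0$, take $\delta$ small in terms of $\zeta$, and put $u_i=(x_{i,1}-x_0+\zeta)_+$. This vector is nonzero. If $u_i>0$, then $|y_{i,1}-x_0|\le2\zeta$ and $y_{i,2}=O(\sqrt\zeta)$. If also $y_{i,1}\le x_0-\zeta/2$, then $x_{i,1}\le y_{i,1}$. Otherwise $x_{i,1}\le y_{i,1}+O(\delta)$. In both cases, by convexity,
$$u_i\le1.01\,(y_{i,1}-x_0+\zeta)_+\le1.01\sum_j\bar w_{ij}u_j .$$
When $u_i>0$, the variance $v_i$ of $X_2$ under $p_i$ is close to $1/4$, and the covariance of $X_1$ and $X_2$ is close to $0$. For $\psi_i(a)=u_ip_i(a)(X_2(a)-x_{i,2})/v_i$ we obtain
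$$Q_p(\psi)\le4.1\sum_in_iu_i^2-0.99\sum_{i,j}n_iw_{ij}u_iu_j\le(4.1-5)\sum_in_iu_i^2<0 .$$
So $p$ is not a local minimum, and $s$ is monostable.

It remains to choose the frequencies. Increase $\alpha$ slightly, so that $g_1(x_0,0)>x_0$ at a former root $x_0$. Let the frequencies approximate the new $P_{x^*}$ very closely, staying within the tolerance $\delta$. The recursion for marginals on the $(\Delta-1)$-ary tree is
$$q'(a)\propto\Big(\sum_{a'}e^{-\beta\V(a,a')}q(a')\Big)^{\Delta-1}.$$
It converges uniformly to $q\mapsto\varphi(s\V q)$ as $\Delta\to\infty$, and it preserves the symmetry between $(0,1)$ and $(0,-1)$. For large $\Delta$ it therefore preserves the set of symmetric laws under which $X_1$ has mean at least $x_0$, and the set of laws under which $X_1$ has mean at most $-1$. The constant boundary conditions at $(1,0)$ and at $(-B,0)$ thus give different Gibbs measures. \hfill$\Box$
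\end{proof}

\subsection{Ordinal attributes}

For the quadratic matrix, Theorem~2 of \cite{AIM} requires $\beta\Delta<1/(2m(m-1))$. The true threshold has a different order in $m$.

\begin{Theorem}
Let $\V(a,a')=(a-a')^2$. Then $b_*(\V)$ is the infimum $s_m$ of those $s>0$ for which $Z_s(x)=\sum_{a\in M}e^{-s(a-x)^2}$ has two local maxima. Moreover, $s_m\sim2\pi/m$ as $m\to\infty$.
\end{Theorem}
\begin{proof}
Shift the values to $\{-r,\dots,r\}$, where $r=(m-1)/2$. Let $P_{s,x}(a)\propto e^{-s(a-x)^2}$. Its mean is $g_s(x)=x+Z_s'(x)/(2sZ_s(x))$. One type with weight $s$ has free energy ${\rm KL}(p\,\|\,P_{s,x})-\ln Z_s(x)$, where $x$ is the mean of $p$. So each local maximum of $Z_s$ gives a local minimum, and $b_*\le s_m$.

For the converse we use Gaussian smoothing, as in \cite{Silv}. If $0<s<s'<s_m$, then $Z_{s'}$ is even and unimodal, and $Z_s$ is its convolution with a Gaussian function $\phi$. Hence
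$$Z'_s(x)=\int_0^\infty Z'_{s'}(y)(\phi(x-y)-\phi(x+y))\,dy<0\qquad(x>0),$$
and likewise $Z''_s(0)<0$. For $b<s_m$, compactness gives $\theta<1$ such that $|g_s(x)|\le\theta|x|$ for $0\le s\le b$ and $|x|\le r$. In a system of strength at most $b$ with $|h|_\infty\le\delta$, the means at a critical point satisfy $x_i=g_{s_i}(\bar x_i)+O(\delta)$. Here $s_i=\sum_jw_{ij}$, and $\bar x_i$ is an average of the $x_j$. So all $x_i$ are $O(\delta)$. In that range the equations contract with factor $\theta+O(\delta)$, so the critical point is unique. Thus $b_*\ge s_m$.

Let $s=\alpha/m$ with $\alpha$ fixed. Write $Z_s=\Theta-\Xi$, where $\Theta$ is the sum over all of $r+\mathbb Z$. Poisson summation gives
$$\Theta(x)=\sqrt{\pi/s}\,\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2/s}\cos2\pi j(x-r)\Big).$$
So $\Theta$ oscillates with amplitude $e^{-\pi^2m/\alpha+o(m)}$, and $|\Theta'(x)|\le|x|e^{-\pi^2m/\alpha+o(m)}$. On $[-3,3]$ we have $\Xi\le e^{-\alpha m/4+o(m)}$. For $\alpha>2\pi$, the function $Z_s$ therefore has several local maxima. The two terms $\pm a$ of $\Xi$, with $a\ge r+1$, have derivative
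$$2s\big(e^{-s(a-x)^2}+e^{-s(a+x)^2}\big)\big(a\tanh(2sax)-x\big).$$
By concavity, the last factor is at least $x/(2r)$ on $[0,r]$ for large $m$. So $\Xi'(x)\ge xe^{-\alpha m/4+o(m)}$ there. For $\alpha<2\pi$ this gives $Z'_s<0$ on $(0,r]$, and $Z_s$ clearly decreases beyond $r$. \hfill$\Box$
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALO} Anari, N., Liu, K., Oveis Gharan, S.: Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS (2020)
\bibitem{AKK} Arora, S., Karger, D., Karpinski, M.: Polynomial time approximation schemes for dense instances of NP-hard problems. J. Comput. Syst. Sci. 58 (1999)
\bibitem{AIM} Avrachenkov, K., Iskhakov, L., Mironov, M.: On mixing in pairwise Markov random fields with application to social networks. arXiv:1611.09189
\bibitem{Ax} Ax, J.: On Schanuel's conjectures. Ann. of Math. 93 (1971)
\bibitem{BBD} Bauerschmidt, R., Bodineau, T., Dagallier, B.: A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. arXiv:2503.24372
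\bibitem{BCC} Blanca, A., Caputo, P., Chen, Z., Parisi, D., \v{S}tefankovi\v{c}, D., Vigoda, E.: On mixing of Markov chains: coupling, spectral independence, and entropy factorization. arXiv:2103.07459
\bibitem{BGPZ} Blanca, A., Gheissari, R., Park, H., Zhang, X.: Rapid mixing of Potts Glauber dynamics throughout uniqueness. arXiv:2610.42059
\bibitem{Boban} Boban, M., Chen, X., Feng, W., Guo, H., Liu, J., Liu, K., Yang, X., Zhang, X.: Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738
\bibitem{BCDP} Boudou, A.-S., Caputo, P., Dai Pra, P., Posta, G.: Spectral gap estimates for interacting particle systems via a Bochner-type identity. J. Funct. Anal. 232 (2006)
\bibitem{BN} Bresler, G., Nagaraj, D.: Stein's method for stationary distributions of Markov chains and application to Ising models. Ann. Appl. Probab. 29 (2019)
\bibitem{Chat} Chatterjee, S.: Stein's method for concentration inequalities. Probab. Theory Related Fields 138 (2007)
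\bibitem{CL} Chen, X., Liu, K.: A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491
\bibitem{CLV} Chen, Z., Liu, K., Vigoda, E.: Rapid mixing of Glauber dynamics up to uniqueness via contraction. arXiv:2004.09083
\bibitem{Cuff} Cuff, P., Ding, J., Louidor, O., Lubetzky, E., Peres, Y., Sly, A.: Glauber dynamics for the mean-field Potts model. J. Stat. Phys. 149 (2012)
\bibitem{Finner} Finner, H.: A generalization of H\"older's inequality and some probability inequalities. Ann. Probab. 20 (1992)
\bibitem{LP} Levin, D.A., Peres, Y.: Markov Chains and Mixing Times, 2nd edn. AMS (2017)
\bibitem{LMRRW} Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., Wu, D.X.: Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. FOCS (2024)
\bibitem{MS} Mossel, E., Sly, A.: Exact thresholds for Ising--Gibbs samplers on general graphs. Ann. Probab. 41 (2013)
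\bibitem{Silv} Silverman, B.W.: Using kernel density estimates to investigate multimodality. J. Roy. Statist. Soc. B 43 (1981)
\bibitem{Sly} Sly, A.: Uniqueness thresholds on trees versus graphs. Ann. Appl. Probab. 18 (2008)
\end{thebibliography}
\end{document}
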